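\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage{hyperref}
\usepackage[margin=0.96in]{geometry}

\def\sign{\operatorname{sgn}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Li--Volberg inequality]{A short proof of the
spectral gap inequality for fractional Laplacians and band limited functions
on the Hamming cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{42C10, 47D06, 41A17}

\begin{abstract}
Li and Volberg proved that, for $0<\gamma<1$, the semigroup
$e^{-t(-\Delta)^\gamma}$ on the Hamming cube contracts functions with modes in
a fixed finite set $\Lambda$ of positive integers at a dimension free
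exponential rate, in $L^1$ and in every shift invariant norm. We give a short
proof, based on the compactness of a set of polynomials in one variable. The
rate it produces is the best possible for the $L^\infty$ norm, and equals
$(\sum_{j\in\Lambda}1/j)^{-\gamma}$ up to factors depending only on $\gamma$.
\end{abstract}
\maketitle

\section{Introduction}

Let $C_n=\{-1,1\}^n$ be the Hamming cube, and let $\bE$ be the average over
$C_n$. Every $f:C_n\to\bR$ is a combination $\sum_S a_Sx^S$ of the monomials
$x^S=\prod_{i\in S}x_i$, $S\subset\{1,\dots,n\}$. We call
$f_j=\sum_{|S|=j}a_Sx^S$ the $j$-th \emph{mode} of $f$. The Laplacian $\Delta$
multiplies the $j$-th mode by $-j$, so the fractional Laplacian
$\Delta_\gamma=-(-\Delta)^\gamma$ and its semigroup are given by
$$
\Delta_\gamma f=-\sum_j j^\gamma f_j,\qquad
e^{t\Delta_\gamma}f=\sum_j e^{-tj^\gamma}f_j .
$$
A \emph{band} is a finite nonempty set $\Lambda$ of positive integers. We write
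$V_\Lambda$ for the space of functions on $C_n$ with $f_j=0$ for all
$j\notin\Lambda$; such functions have $\bE f=0$. A norm on the functions on
$C_n$ is \emph{shift invariant} if $x\mapsto f(xy)$ has the same norm as $f$
for every $y\in C_n$, where $xy$ is the coordinatewise product. The $L^p$
norms, $1\le p\le\infty$, are examples.

\medskip

By orthogonality, $\|e^{t\Delta_\gamma}f\|_2\le e^{-t}\|f\|_2$ whenever
$\bE f=0$. This spectral gap inequality persists in $L^p$, $1<p<\infty$, with a
smaller dimension free rate; see \cite{HMO} and \cite[Theorem 3.1]{LV}. We do
not revisit that result. In $L^1$ the condition $\bE f=0$ is not enough
\cite[Section 6]{LV}. The main theorem of Li and Volberg \cite{LV}, which
follows the Euclidean work of Li \cite{Li}, restores the inequality for
$f\in V_\Lambda$ and $0<\gamma<1$.

They give two proofs. The first treats $L^1$. It uses hypercontractivity to get
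decay of $e^{t\Delta}$ for large $t$, deduces a Poincar\'e inequality, and then
differentiates the $L^1$ norm along the flow. The second treats all shift
invariant norms. It finds the asymptotics of the one-sided stable density by
contour integration, and then perturbs the kernel of $e^{t\Delta_\gamma}$ while
keeping it positive.

\medskip

The proof in Section \ref{band} covers all shift invariant norms at once. It
needs no hypercontractivity, no decay estimate for $e^{t\Delta}$ and no stable
densities. A norming functional turns $f$ into a polynomial in one variable,
and this polynomial lies in a compact set that does not depend on $n$.

The tools are classical. From the first proof in \cite{LV} we keep the integral
formula for $j^\gamma$ and the plan of going through a Poincar\'e inequality.
Regarding $\sum_j r^jf_j$ as a bounded polynomial in $r\in[-1,1]$ goes back to
Figiel (see \cite[Theorem 14.6]{MS}). It was used for Bernstein--Markov
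inequalities in \cite{FHKL}, and systematically by Eskenazis and Ivanisvili
\cite{EI}, whose method is the closest to ours. Lemma \ref{positive} is a
finite dimensional relative of the frequency localized maximum principle of
Wang and Zhang \cite{WZ}, and the last step is the dissipativity argument of
Lumer and Phillips \cite{LP}.

\medskip

Sections \ref{size} and \ref{examples} are not needed for the proof. They take
up the question in \cite[Remark 5.4]{LV} of how the rate depends on the band.
We find its order in $L^\infty$ for every band, and in $L^1$ for the bands
$\{1,\dots,k\}$.

\section{Band spectrum and shift invariant norms. The short proof}
\label{band}

The following statement comprises Theorems 4.1 and 5.5 of \cite{LV}.

\begin{theorem}\label{main}
Let $0<\gamma<1$ and let $\Lambda$ be a band. There is $c=c(\gamma,\Lambda)>0$
such that for every $n$, every shift invariant norm and every $f\in V_\Lambda$,
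\begin{equation}\label{gap}
\|e^{t\Delta_\gamma}f\|\le e^{-ct}\|f\|,\qquad t\ge0 .
\end{equation}
\end{theorem}

\subsection{Polynomials in one variable}

Let $K_\Lambda$ be the set of real polynomials $q(r)=\sum_{j\in\Lambda}q_jr^j$
with $q(1)=1$ and $|q|\le1$ on $[-1,1]$. It is a nonempty, closed and bounded
subset of a finite dimensional space, hence compact. So we may define
\begin{equation}\label{const}
c(\gamma,\Lambda):=\min_{q\in K_\Lambda}\ \sum_{j\in\Lambda}j^\gamma q_j .
\end{equation}

\begin{lemma}\label{positive}
If $0<\gamma<1$, then $c(\gamma,\Lambda)>0$.
\end{lemma}

\begin{proof}
Integration by parts gives
$j^\gamma=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-js})s^{-1-\gamma}\,ds$.
For $q\in K_\Lambda$ we have $\sum_jq_j=1$, and therefore
\begin{equation}\label{integral}
\sum_{j\in\Lambda}j^\gamma q_j=\frac{\gamma}{\Gamma(1-\gamma)}
\int_0^\infty\big(1-q(e^{-s})\big)\frac{ds}{s^{1+\gamma}} .
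\end{equation}
The function $1-q(e^{-s})$ is nonnegative and tends to $1-q(0)=1$ as
$s\to\infty$. So \eqref{integral} is positive for every $q\in K_\Lambda$, in
particular for a minimizer.
\end{proof}

\subsection{Poincar\'e inequality in a shift invariant norm}

\begin{prop}\label{poincare}
In the setting of Theorem \ref{main}, let $f\in V_\Lambda$, and let $\ell$ be a
linear functional of norm at most $1$ with $\ell(f)=\|f\|$. Then
$$
\ell(-\Delta_\gamma f)\ge c(\gamma,\Lambda)\,\|f\| .
$$
\end{prop}

\begin{proof}
We may assume that $\|f\|=1$. One checks on monomials that
\begin{equation}\label{noise}
\sum_jr^jf_j(x)=\bE_y\Big[f(xy)\prod_{i=1}^n(1+ry_i)\Big].
\end{equation}
For $-1\le r\le1$ the product is nonnegative and has mean $1$. Thus
$\sum_jr^jf_j$ is a convex combination of shifts of $f$, and its norm is at
most $1$. Hence $q(r)=\sum_{j\in\Lambda}\ell(f_j)r^j$ belongs to $K_\Lambda$,
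and $\ell(-\Delta_\gamma f)=\sum_jj^\gamma\ell(f_j)\ge c(\gamma,\Lambda)$ by
\eqref{const}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $c=c(\gamma,\Lambda)$, $g\in V_\Lambda$ and $h\ge0$. By the Hahn--Banach
theorem there is $\ell$ of norm at most $1$ with $\ell(g)=\|g\|$. By
Proposition \ref{poincare},
$$
\|g-h\Delta_\gamma g\|\ge\ell(g-h\Delta_\gamma g)\ge(1+ch)\|g\| .
$$
The operator $I-h\Delta_\gamma$ maps $V_\Lambda$ to itself, so we can apply
this $N$ times with $h=t/N$. Letting $N\to\infty$ gives
$\|e^{-t\Delta_\gamma}g\|\ge e^{ct}\|g\|$. For $g=e^{t\Delta_\gamma}f$ this is
\eqref{gap}. \qed

\begin{remark}\label{L1}
In $L^1$ take $\ell(g)=\bE(\sigma g)$, where $\sigma=\sign f$ on $\{f\ne0\}$
and $\sigma=\sign\Delta_\gamma f$ on $\{f=0\}$. Proposition \ref{poincare}
becomes
$$
c(\gamma,\Lambda)\|f\|_1\le
\bE\big[(-\Delta_\gamma f)\,\sign f\cdot{\bf 1}_{f\ne0}\big]
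-\bE\big[|\Delta_\gamma f|\cdot{\bf 1}_{f=0}\big],\qquad f\in V_\Lambda .
$$
This is the $L^1$ Poincar\'e inequality of \cite[Theorem 4.6]{LV}. The
constants are compared in Remark \ref{modes}.
\end{remark}

\begin{remark}
For $\Lambda=\{1,2\}$, the model case in \cite{LV}, the conditions $q(1)=1$
and $|q(-1)|\le1$ force $q_1,q_2\ge0$, so $c(\gamma,\{1,2\})=1$. The assumption
$\gamma<1$ was used only in Lemma \ref{positive}. For $\gamma=1$ the sum in
\eqref{const} is $q'(1)$, which vanishes for $q=(3r-r^3)/2\in K_{\{1,3\}}$.
\end{remark}

\section{Dependence of the constant on the band}
\label{size}

From now on $0<\gamma<1$, $\Lambda$ is a band, and
$$
H=H(\Lambda):=\sum_{j\in\Lambda}\frac1j .
$$
To make Lemma \ref{positive} quantitative we use one half of the classical
distance formula behind M\"untz's theorem (see \cite[Section 4.2]{BE}). We
include a proof.

\begin{lemma}\label{muntz}
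For every real polynomial $q(r)=\sum_{j\in\Lambda}q_jr^j$ and every
$\delta>0$,
$$
\int_0^\infty\big(1-q(e^{-s})\big)^2e^{-\delta s}\,ds\ \ge\
\frac1\delta\prod_{j\in\Lambda}\Big(\frac{j}{j+\delta}\Big)^2\ \ge\
\frac{e^{-2\delta H}}{\delta} .
$$
\end{lemma}

\begin{proof}
For $\mu>0$ define a linear operator $U_\mu$ on real combinations of the
exponentials $e^{-as}$, $a>0$, by $U_\mu e^{-as}=\frac{a-\mu}{a+\mu}e^{-as}$.
Write $U_\mu v=v-2w$. Then $w'=\mu(w-v)$, as one checks on each exponential,
and so
$$
\int_0^\infty\big(v^2-(U_\mu v)^2\big)\,ds=4\int_0^\infty w(v-w)\,ds
=\frac2\mu\,w(0)^2\ge0 .
$$
Thus $U_\mu$ does not increase the $L^2(0,\infty)$ norm. Apply all the
operators $U_{j+\delta/2}$, $j\in\Lambda$, to
$v(s)=(1-q(e^{-s}))e^{-\delta s/2}$. They annihilate the terms coming from $q$
and leave $\pm e^{-\delta s/2}\prod_{j}\frac{j}{j+\delta}$. This proves the
first inequality. The second follows from $1+\delta/j\le e^{\delta/j}$.
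\end{proof}

\begin{theorem}\label{lower}
For $0<\gamma<1$ and every band $\Lambda$,
$$
c(\gamma,\Lambda)\ge\frac{(2H)^{-\gamma}}{2\,\Gamma(1-\gamma)} .
$$
\end{theorem}

\begin{proof}
Let $q\in K_\Lambda$ and $u(s)=1-q(e^{-s})$. Since $0\le u\le2$, we have
$u\ge u^2/2$. Substitute
$\gamma s^{-1-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty\delta^\gamma
e^{-\delta s}\,d\delta$ in \eqref{integral} and use Lemma \ref{muntz}:
\begin{align*}
\Gamma(1-\gamma)\sum_{j\in\Lambda}j^\gamma q_j
&\ge\frac1{2\Gamma(\gamma)}\int_0^\infty\delta^\gamma
\int_0^\infty u(s)^2e^{-\delta s}\,ds\,d\delta\\
&\ge\frac1{2\Gamma(\gamma)}\int_0^\infty\delta^{\gamma-1}e^{-2\delta H}\,d\delta
=\frac{(2H)^{-\gamma}}2 .\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{modes}
If $\Lambda$ has $k$ elements, then $H\le1+\log k$. So Theorem \ref{main} and
Remark \ref{L1} hold with a constant $b_\gamma(1+\log k)^{-\gamma}$, where
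$b_\gamma>0$ depends only on $\gamma$, wherever the $k$ modes are located. The
dependence stated in \cite[Theorem 4.6]{LV}, for $\Lambda=\{1,\dots,k\}$, is
$k^{-\gamma}3^{-3k}$.
\end{remark}

\section{Examples}
\label{examples}

We will twice use the identity
\begin{equation}\label{gamma}
\lambda^{-1/\gamma}=\frac1{\Gamma(1/\gamma)}\int_0^\infty
e^{-t\lambda}\,t^{1/\gamma-1}\,dt,\qquad\lambda>0 .
\end{equation}

\subsection{The constant $c(\gamma,\Lambda)$ is optimal in $L^\infty$}
\label{optimal}

Suppose that \eqref{gap} holds in $L^\infty$ with some $c>0$, for all $n$ and
all $f\in V_\Lambda$. Given a real polynomial $q(r)=\sum_{j\in\Lambda}q_jr^j$
and $n\ge\max\Lambda$, put
$$
f(x)=\sum_{j\in\Lambda}q_j\binom nj^{-1}\sum_{|S|=j}x^S,\qquad
\bar x=\frac{x_1+\dots+x_n}{n} .
$$
Similar symmetric examples appear in \cite[Section 3.1]{FHKL}. The factor
multiplying $q_j$ is the average of $x_{i_1}\cdots x_{i_j}$ over the $j$-tuples
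of distinct indices, while $\bar x^{\,j}$ is the average over all $j$-tuples.
The proportion of tuples with a repetition is at most $\binom j2/n$. Hence
$f(x)=q(\bar x)+O(1/n)$ uniformly in $x$. Evaluating $e^{t\Delta_\gamma}f$ at
$(1,\dots,1)$ and letting $n\to\infty$, we get
\begin{equation}\label{scalar}
\sum_{j\in\Lambda}q_je^{-tj^\gamma}\le e^{-ct}\max_{[-1,1]}|q|,\qquad t\ge0 .
\end{equation}
For $q\in K_\Lambda$ both sides equal $1$ at $t=0$, and comparing derivatives
there gives $\sum_jj^\gamma q_j\ge c$. Thus $c\le c(\gamma,\Lambda)$.

\subsection{The upper bound $c(\gamma,\Lambda)\le(3/H)^\gamma$}
\label{upper}

By Theorem \ref{main}, \eqref{scalar} holds with $c=c(\gamma,\Lambda)$.
Integrating it by means of \eqref{gamma} gives
\begin{equation}\label{inverse}
\sum_{j\in\Lambda}\frac{q_j}{j}\le
c(\gamma,\Lambda)^{-1/\gamma}\max_{[-1,1]}|q| .
\end{equation}
We test this on a variant of Newman's polynomial \cite{Ne}. Let $\Lambda'$ be
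the set of even elements or the set of odd elements of $\Lambda$, chosen so
that $H':=H(\Lambda')\ge H/2$. Put $\delta=1/(2H')$, so that $\delta\le j/2$
for $j\in\Lambda'$, and let
$$
R(z)=\prod_{j\in\Lambda'}\frac{j+z}{j-z},\qquad
q(r)=\frac1{2\pi i}\int_{\delta-i\infty}^{\delta+i\infty}
R(z)\,r^z\,\frac{dz}{z^2},\quad 0<r\le1 .
$$
The function $R$ is bounded near infinity. Closing the contour to the right
shows that $q$ is a real combination of the powers $r^j$, $j\in\Lambda'$. In
particular, it is an even or an odd polynomial.

By convexity of its logarithm, $\frac{1+a}{1-a}\le9^a$ for $0\le a\le\frac12$.
So on the line of integration
$|R|\le\prod_{j\in\Lambda'}\frac{j+\delta}{j-\delta}\le9^{\delta H'}=3$. By
parity,
$$
\max_{[-1,1]}|q|=\max_{[0,1]}|q|\le
\frac3{2\pi}\int_\bR\frac{dy}{\delta^2+y^2}=3H' .
$$
On the other hand, $R(z)=\exp(2H'z+O(z^3))$ near $0$. By Fubini's theorem, and
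then closing the contour to the left,
$$
\sum_{j\in\Lambda'}\frac{q_j}j=\int_0^1q(r)\,\frac{dr}r
=\frac1{2\pi i}\int_{\delta-i\infty}^{\delta+i\infty}R(z)\,\frac{dz}{z^3}
=\frac{R''(0)}2=2(H')^2 .
$$
Now \eqref{inverse} gives $c(\gamma,\Lambda)^{-1/\gamma}\ge2H'/3\ge H/3$, as
claimed.

\begin{remark}
Let $\Lambda$ be an infinite set of positive integers. Applying Theorems
\ref{main} and \ref{lower} and Subsections \ref{optimal} and \ref{upper} to its
finite subsets, we obtain a criterion for $0<\gamma<1$: inequality \eqref{gap}
holds on $V_\Lambda$ with one $c>0$, for all $n$ and all shift invariant norms,
if and only if $\sum_{j\in\Lambda}1/j<\infty$.
\end{remark}

\subsection{The logarithm is needed in $L^1$}

Let $\Lambda=\{1,\dots,k\}$ and $n=k$, and suppose that \eqref{gap} holds in
$L^1$ with some $c>0$. We use the function from \cite[Section 6.1]{LV}: $f$
equals $\pm2^{k-1}$ at $\pm(1,\dots,1)$ and $0$ elsewhere. Then
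$f\in V_\Lambda$ and $\|f\|_1=1$. By \eqref{noise},
$$
\sum_jr^jf_j=\frac{A_r-B_r}2,\qquad
A_r=\prod_{i=1}^k(1+rx_i),\quad B_r=\prod_{i=1}^k(1-rx_i) .
$$
For $0<r<1$ we have $\min(A_r,B_r)\le\sqrt{A_rB_r}=(1-r^2)^{k/2}$, whence
$$
\frac12\,\bE|A_r-B_r|=1-\bE\min(A_r,B_r)\ge1-(1-r^2)^{k/2}
\ge\frac{1-(1-r^2)^k}2 .
$$
The sign of $A_r-B_r$ is that of $x_1+\dots+x_k$, so it does not depend on
$r$. Using \eqref{gap} and \eqref{gamma}, and substituting $v=1-r^2$, we obtain
$$
c^{-1/\gamma}\ge\Big\|\sum_{j=1}^k\frac{f_j}j\Big\|_1
=\frac12\int_0^1\bE|A_r-B_r|\,\frac{dr}r
\ge\frac14\int_0^1\frac{1-v^k}{1-v}\,dv=\frac H4 .
$$
Together with Theorem \ref{lower}, this shows that the best dimension free
$L^1$ rate for the band $\{1,\dots,k\}$ is $(1+\log k)^{-\gamma}$, up to
factors depending only on $\gamma$. We do not determine the order of the best
$L^1$ rate for general bands.

\begin{thebibliography}{99}

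\bibitem{BE} P. Borwein, T. Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Graduate Texts in Mathematics 161, Springer, 1995.

\bibitem{EI} A. Eskenazis, P. Ivanisvili, \emph{Polynomial inequalities on the
Hamming cube}, Probab. Theory Related Fields 178 (2020), 235--287;
arXiv:1902.02406.

\bibitem{FHKL} Y. Filmus, H. Hatami, N. Keller, N. Lifshitz, \emph{On the sum
of the $L_1$ influences of bounded functions}, Israel J. Math. 214 (2016),
167--192; arXiv:1404.3396.

\bibitem{HMO} S. Heilman, E. Mossel, K. Oleszkiewicz, \emph{Strong contraction
and influences in tail spaces}, Trans. Amer. Math. Soc. 369 (2017),
4843--4863; arXiv:1406.7855.

\bibitem{Li} D. Li, \emph{On a frequency localized Bernstein inequality and
some generalized Poincar\'e-type inequalities}, Math. Res. Lett. 20 (2013),
933--945; arXiv:1212.0183.

\bibitem{LV} D. Li, A. Volberg, \emph{Poincar\'e type and spectral gap
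inequalities with fractional Laplacians on Hamming cube}, arXiv:1802.04411
(2018).

\bibitem{LP} G. Lumer, R. S. Phillips, \emph{Dissipative operators in a Banach
space}, Pacific J. Math. 11 (1961), 679--698.

\bibitem{MS} V. D. Milman, G. Schechtman, \emph{Asymptotic Theory of Finite
Dimensional Normed Spaces}, Lecture Notes in Mathematics 1200, Springer, 1986.

\bibitem{Ne} D. J. Newman, \emph{Derivative bounds for M\"untz polynomials},
J. Approx. Theory 18 (1976), 360--362.

\bibitem{WZ} H. Wang, Z. Zhang, \emph{A frequency localized maximum principle
applied to the 2D quasi-geostrophic equation}, Comm. Math. Phys. 301 (2011),
105--129.

\end{thebibliography}

\end{document}
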